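\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[bookmarks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\uP}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
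\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Two-Sided A Priori Estimates of the Population Risk\\ for Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upper and lower a priori estimates are derived for residual networks regularized by the weighted path norm, with no regularity assumption on the target function. With $n$ samples, both estimates are given by the error of approximating the target by Boolean circuits of depth proportional to $\log n$. In particular, a family of Boolean targets is learned from polynomially many samples, under every distribution, if and only if it has formulas of polynomial size. The lower estimate holds for every sample and every strength of regularization. Its main ingredient is a dimension-free inverse approximation theorem: a network of weighted path norm $Q$ is within $\eps$ of a circuit of depth $\cO(\log(Q/\eps))$. At the finer level of exact rates, the width $D$ of the skip connections is shown to matter. In any fixed dimension $d\ge6$, the minimax exponent on the unit ball exceeds the Monte Carlo exponent by an amount that is positive and exponentially small in $D$, and the associated function classes form an infinite hierarchy.
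\end{abstract}

\section{Introduction}

A central problem in the theory of deep learning is to determine which functions a given model can learn without the curse of dimensionality. Norm-based generalization bounds~\cite{nts,bft,grs} do not settle it, because they involve the norm of the trained network. E, Ma and Wang~\cite{emw} argued for \emph{a priori} estimates, which involve only the target function. They introduced the \emph{weighted path norm} of a residual network, in which a path is charged a factor $3$ for each nonlinearity that it meets, and proved that regularizing with this norm learns every Barron function at the Monte Carlo rate.

Barron functions, however, are already learned by two-layer networks. As Li, Ma and Wu~\cite{lmw} point out, one needs to identify the class of targets that belongs to residual networks. The flow-induced spaces~\cite{flow} and the multi-layer spaces of~\cite{ew,nn} were introduced for purposes of this kind, but they are defined through networks. To decide whether a function lies in one of them is again a question about networks. One would like a criterion that does not mention networks and that is necessary as well as sufficient.

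We give such a criterion. \emph{The logarithm of the weighted path norm needed to approximate a function is, up to constant factors and a term for the accuracy, the parallel time needed to compute it.} Parallel time means the depth of a Boolean circuit with gates of fan-in two. This leads to upper and lower estimates of the population risk for an arbitrary target. They show that the regularized model learns what can be computed in parallel time $\cO(\log n)$ and nothing more, however many layers it has.

This description is accurate up to polynomial changes in the sample size. On binary inputs it is the same for all widths $D\ge d+1$ of the skip connections. The estimates of~\cite{emw} do not depend on $D$ either, and $D=d+1$ suffices for universal approximation. One may therefore expect that wider skip connections add nothing. Our second result is that they do. With unlimited depth and block width, the class of functions of finite weighted path norm keeps growing with $D$. In fixed dimension the Monte Carlo rate is not optimal for any finite $D$, and its exponent becomes optimal as $D\to\infty$.

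Section~\ref{sec:setup} states the results and outlines the arguments, and Section~\ref{sec:proof} contains the proofs. Earlier work and the origins of the techniques are discussed in Section~\ref{sec:compare}. Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notations}
Let $\Omega=\{1\}\times[0,1]^{d-1}$ with $d\ge2$, so that the first coordinate provides the bias. We write $\|f\|$ for the norm of $L^2(\pi)$, where $\pi$ is a probability measure on $\Omega$, and $\|f\|_\infty$ for the supremum norm. Let $\sigma(t)=\max\{t,0\}$ and $\cT t=\min\{\sigma(t),1\}$. Absolute values of matrices are taken entrywise. The letters $c,C$ denote positive constants that may change from line to line. They are \emph{absolute} constants, except in Sections~\ref{sec:width}, \ref{sec:upper} and~\ref{sec:lower}, where they may depend on $d$, $D$ and the fixed parameters of each lemma.

\section{Setup of the problem and the main theorems}\label{sec:setup}

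\subsection{Setup}

Let $f^*:\Omega\to[0,1]$ be measurable. We observe independent points $x^1,\dots,x^n$ from $\pi$, where $n\ge2$, together with the values of $f^*$ at these points. The model is the residual network of~\cite{emw}:
\begin{equation}\label{eq:resnet}
h_0=Vx,\qquad h_l=h_{l-1}+U_l\,\sigma(W_lh_{l-1})\quad(1\le l\le L),\qquad f(x;\theta)=u^\top h_L .
\end{equation}
Here $V\in\R^{D\times d}$, $W_l\in\R^{m\times D}$, $U_l\in\R^{D\times m}$ and $u\in\R^D$. We call the $D$ coordinates of $h_l$ \emph{registers}. The population risk is $\Ls(\theta)=\|\cT f(\cdot;\theta)-f^*\|^2$, and $\hat\Ls(\theta)$ is its empirical version.

\subsection{Function classes and norms}

\begin{definition}[Weighted path norm~\cite{emw}]
Put $\mu_0=|V|\mathbf 1$ and $\mu_l=(I+3|U_l||W_l|)\mu_{l-1}$. The weighted path norm is $\|\theta\|_\uP=|u|^\top\mu_L$.
\end{definition}

For $\lambda>0$ the regularized objective is
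\begin{equation}\label{eq:J}
\cJ(\theta)=\hat\Ls(\theta)+\lambda\|\theta\|_\uP .
\end{equation}
A \emph{solution} is any $\hat\theta$ with $\cJ(\hat\theta)\le\inf\cJ+\lambda$. Solutions always exist, and every minimizer is one. We write
\[
\lambda_n=15\sqrt{2\log(2d)/n}.
\]
This is one of the values allowed in~\cite{emw}, and it does not depend on the target.

A \emph{circuit} consists of AND and OR gates of fan-in two, NOT gates, constants, and inputs. The inputs are the binary digits $x_{i,j}=\lfloor2^jx_i\rfloor\bmod2$, $j\ge0$. Constants have depth $0$, the digit $x_{i,j}$ has depth $j$, and the depth of a gate is one more than the largest depth of its arguments. If $x\in\{0,1\}^d$, only the digits $x_{i,0}=x_i$ can be nonzero, and this is the usual notion of depth.

\begin{definition}[Parallel approximation error]
For an integer $T\ge0$, let $\cC_T$ be the set of functions $\sum_{j=0}^T2^{-j}g_j$, where each $g_j$ is computed by a circuit of depth at most $T$. Define
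\[
\cE(T)=\min_{g\in\cC_T}\|f^*-g\| .
\]
A non-integer value of $T$ is rounded down.
\end{definition}

A circuit of depth $T$ unfolds into a formula with at most $2^T$ leaves. Conversely, by Spira's theorem a formula with $S\ge2$ leaves has an equivalent circuit of depth $\cO(\log S)$~\cite{wegener}. Thus depth and the logarithm of formula size are interchangeable up to constant factors.

\subsection{Main theorem}

\begin{theorem}[Two-sided a priori estimate]\label{thm:main}
Let $\pi$ be any distribution on $\Omega\cap\{0,1\}^d$, and let $L\ge n$, $m\ge1$ and $D\ge d+1$.
\begin{enumerate}
\item If $\lambda=\lambda_n$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ every solution satisfies
\begin{equation}\label{eq:upper}
\Ls(\hat\theta)\le\min_{T\ge0}\left\{\cE(T)^2+C\,6^T\sqrt{\frac{\log(2d)}n}\right\}+C\sqrt{\frac{\log(2/\delta)}n}.
\end{equation}
\item For every $\lambda>0$ and every sample, every solution satisfies
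\begin{equation}\label{eq:lower}
\sqrt{\Ls(\hat\theta)}\ \ge\ \cE(C\log n)-\frac1n .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Take $T=\lfloor\frac14\log_6n\rfloor$ in~\eqref{eq:upper}. Up to terms that decay algebraically in $n$ and depend only logarithmically on $d$, the risk then lies between $\cE(C\log n)^2$ and $\cE(c\log n)^2$.
\item The lower estimate concerns the given target and distribution. No worst case over a class is taken. Its proof also applies to the interpolant of minimum weighted path norm.
\end{enumerate}
\end{remark}

\begin{corollary}\label{cor:nc}
For a family of targets $f_d^*:\Omega\cap\{0,1\}^d\to\{0,1\}$, and networks as in Theorem~\ref{thm:main}, the following are equivalent.
\begin{enumerate}
\item[(a)] The family has formulas of size polynomial in $d$, that is, it lies in nonuniform $\mathsf{NC}^1$.
\item[(b)] There is a polynomial $q$ such that, for every $\pi$ and $n\ge q(d)\eps^{-2}\log(2/\delta)$, all solutions with $\lambda=\lambda_n$ have risk at most $\eps$ with probability at least $1-\delta$.
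\item[(c)] There is a polynomial $q$ such that, for every $\pi$, some sample of size $n\le q(d)$ and some $\lambda>0$ give a solution of risk at most $1/100$.
\end{enumerate}
\end{corollary}

A circuit of polynomial size is also a residual network of polynomial size, with one register per gate. Hence, unless all such circuits have formulas of polynomial size, the regularized model fails on some targets that are themselves small residual networks.

\subsection{Extension to continuous inputs}

\begin{theorem}\label{thm:cont}
Suppose that under $\pi$ each of $x_2,\dots,x_d$ has a density bounded by $M$. Let $L\ge n$, $m\ge1$, $D\ge d+\log_2n$ and $\lambda=\lambda_n$. Then every solution satisfies~\eqref{eq:lower}. With probability at least $1-\delta$, every solution also satisfies
\[
\Ls(\hat\theta)\le\min_{T\ge0}\left\{\cE(T)^2+CM\,12^T\,\frac{\sqrt{\log(2d)}}{n^{1/4}}\right\}+C\sqrt{\frac{\log(2/\delta)}n}.
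\]
\end{theorem}

In particular, the risk decays algebraically in $n$ if and only if $\cE(T)$ decays exponentially in $T$. The coordinates need not be independent.

\subsection{The width of the skip connections}\label{sec:width}

Let $\cB_D$ be the closure in $C(\Omega)$ of the networks~\eqref{eq:resnet} with $D$ registers, arbitrary $L$ and $m$, and $\|\theta\|_\uP\le1$. Let $\cX_D=\bigcup_{Q>0}Q\cB_D$. Write $H(\cG,\eps)$ for the logarithm of the $\eps$-covering number of a class $\cG$ in the supremum norm. Finally, let
\[
R_n(D)=\inf_{\hat f}\ \sup_\pi\ \sup_{f^*\in\cB_D}\E\|\hat f-f^*\|^2
\]
be the minimax risk when the $n$ observed values carry independent $N(0,1)$ noise.

\begin{theorem}[Hierarchy in the skip width]\label{thm:width}
Let $d\ge6$ and $D\ge d+2$, and put
\[
\beta_D=(d+1)^{-D},\qquad \gamma_D=\left(\frac9{2d-2}\right)^{D-d-1}.
\]
For all small $\eps$ and all $n$,
\begin{gather}
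c\,\eps^{-2+2\gamma_D}\le H(\cB_D,\eps)\le C\eps^{-2+\beta_D},\label{eq:entropy}\\
c\,n^{-1/2-\gamma_D/4}\le R_n(D)\le Cn^{-1/2-\beta_D/8}.\label{eq:minimax}
\end{gather}
Moreover, $\cX_D\subsetneq\cX_{D+d+2}$ for every $D\ge1$.
\end{theorem}

\subsection{Proof sketch}

Theorem~\ref{thm:main} follows from three statements. The first turns circuits into narrow networks. It rests on the observation that the weighted path norm allows a register to be erased at no cost.

\begin{theorem}[Direct approximation]\label{thm:direct}
For $g\in\cC_T$ and $\eta>0$ there is a network with $D=d+1$, $m=1$, $L\le C4^T$ and $\|\theta\|_\uP\le C6^T$ that is within $\eta$ of $g$ on $\Omega\cap\{0,1\}^d$.
\end{theorem}

The second is the converse, and is the main step.

\begin{theorem}[Inverse approximation]\label{thm:inverse}
Let $Q\ge1$ and $0<\eps\le1/2$, and let $\pi$ be any distribution on $\Omega$. For every network with $\|\theta\|_\uP\le Q$, whatever $d,L,m,D$ are, there is $g\in\cC_{C\log(Q/\eps)}$ with $\|\cT f(\cdot;\theta)-g\|\le\eps$.
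\end{theorem}

Paths with more than $\cO(\log(Q/\eps))$ nonlinearities can be discarded. Simulating the remaining levels one after another costs depth $\cO(\log(Q/\eps))$ for each level, which gives only a quasi-polynomial formula. We avoid this loss by never computing the value $f$ of an intermediate neuron. Instead we compute the numbers $2^kf\bmod1$, each to constant accuracy, and let the $k$-th of them arrive at a time linear in $k$. An activation, or an average of arbitrarily many neurons, then delays the whole schedule by only a constant.

The third statement is known.

\begin{theorem}[A posteriori estimate, {\cite[Theorem 2.11]{emw}}]\label{thm:apost}
With probability at least $1-\delta$, simultaneously for all $\theta$,
\[
|\Ls(\theta)-\hat\Ls(\theta)|\le2(\|\theta\|_\uP+1)\frac{6\sqrt{2\log(2d)}+1}{\sqrt n}+2\sqrt{\frac{2\log(7/\delta)}n}.
\]
\end{theorem}

For Theorem~\ref{thm:width} we rescale the network so that each layer renews some fraction of each register. A group of layers that renews all registers substantially is a contraction. In a group that does not, some register moves slowly and can be treated as an input. This permits an induction on the number of registers, in which each step takes one convex hull. For the lower bound, erasing lets each additional register carry one additional level of sums.

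\section{Proof}\label{sec:proof}

\subsection{Normal form and erasing}

Let $\Phi$ be the convex hull of the functions $z\mapsto\pm\sigma(w^\top z)$ on $\R^D$ with $\|w\|_1\le1$. Let $\Lip$ be the set of functions $\Omega\to[-1,1]$ that are $1$-Lipschitz for the $l_\infty$ distance.

\begin{lemma}\label{lem:normal}
Every network can be written as $f=\|\theta\|_\uP\,v^\top z_L$ with $\|v\|_1\le1$, where $z_{0,i}=v_i^\top x$, $\|v_i\|_1\le1$, and
\begin{equation}\label{eq:normal}
z_{l,i}=(1-a_{l,i})z_{l-1,i}+\frac{a_{l,i}}3\,\phi_{l,i}(z_{l-1}),\qquad a_{l,i}\in[0,1],\quad\phi_{l,i}\in\Phi .
\end{equation}
All the functions $z_{l,i}$ belong to $\Lip$.
\end{lemma}

\begin{proof}
By induction $|h_l|\le\mu_l$. Set $z_{l,i}=h_{l,i}/\mu_{l,i}$ and $a_{l,i}=(\mu_{l,i}-\mu_{l-1,i})/\mu_{l,i}$, with $0/0=0$. Let $\nu=|W_l|\mu_{l-1}$. By homogeneity, the $j$-th neuron of block $l$ equals $\nu_j\sigma(w_j^\top z_{l-1})$ with $\|w_j\|_1\le1$. Since $\mu_l-\mu_{l-1}=3|U_l|\nu$, we obtain~\eqref{eq:normal}. The last assertion follows by induction.
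\end{proof}

A \emph{program} on $D$ registers starts from $h=Vx$ and $\mu=|V|\mathbf1$, and executes instructions of two kinds:
\begin{itemize}
\item a \emph{block}: $h\leftarrow h+U\sigma(Wh)$ and $\mu\leftarrow\mu+3|U||W|\mu$;
\item \emph{erasing} register $i$: $h_i\leftarrow0$ and $\mu_i\leftarrow0$.
\end{itemize}
Its output is $u^\top h$ and its cost is $|u|^\top\mu$. A program that never erases is a network, and its cost is the weighted path norm.

\begin{lemma}\label{lem:erase}
For any program of cost $Q$ and any $\eta>0$, there is a network with the same number of registers, and the same number and widths of blocks, that is uniformly within $\eta$ of the output and satisfies $\|\theta\|_\uP\le Q+\eta$.
\end{lemma}

\begin{proof}
Replace each erasure by multiplication of $h_i$ and $\mu_i$ by $t>0$. As $t\to0$, the output converges uniformly to the original output, and the cost converges to $Q$. At each stage let $S$ be the diagonal matrix with $S_{ii}=t^{k_i}$, where $k_i$ counts the erasures of register $i$ so far. The multiplications leave $S^{-1}h$ and $S^{-1}\mu$ unchanged. A block acts on this pair as the block with weights $S^{-1}U$ and $WS$. With output weights $Su$ we obtain a network that has the output and the cost of the modified program.
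\end{proof}

We describe programs by \emph{expressions}. An expression of height $0$ is a linear function $w^\top x$, of cost $\|w\|_1$. An expression of height $p$ is a finite sum
\[
e=w^\top x+\sum_ja_j\sigma(e_j),\qquad\cost(e)=\|w\|_1+3\sum_j|a_j|\cost(e_j),
\]
where the $e_j$ have height $p-1$. An expression of height $p$ also has every larger height. Linear combinations preserve height, and the cost is subadditive.

\begin{lemma}\label{lem:expr}
An expression of height $p$ is the output of a program of no greater cost that uses $d$ registers for $x$, $p$ further registers, and one block of width one for each occurrence of $\sigma$.
\end{lemma}

\begin{proof}
We place the nonlinear part of $e$ in working register $p$. First erase this register. Then, for each $j$, place the nonlinear part of $e_j$ in working register $p-1$ recursively, and add $a_j\sigma(e_j)$ to register $p$. The neuron reads the linear part of $e_j$ from the input registers.
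\end{proof}

The same proof applies when the input registers hold other linear functions of $x$, in terms of which the expression is written. For $p=1$ no erasing is needed. A network can always be enlarged in $L$, $m$ or $D$ by adding zero weights.

\subsection{Approximation error}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
On bits we have
\begin{equation}\label{eq:gates}
a\wedge b=\sigma(a+b-1),\qquad a\vee b=1-\sigma(1-a-b),\qquad\neg a=1-a .
\end{equation}
If the arguments have cost at most $K$, the result has cost at most $6K+4$. Suppose that the leaves of a formula of depth $T$ are expressions of height $1$ and cost at most $K$. Then the formula is an expression of height $T+1$ and cost at most $6^T(K+1)$.

Assume first that $T+1\le d/2$. Use $V$ to store $x_1=1$ in one register and the other bits in pairs $q=x_i+2x_{i+1}$. This takes $1+\lfloor d/2\rfloor$ registers and leaves at least $T+1$ free. The bits are recovered at height $1$ and bounded cost, by $x_{i+1}=\sigma(q-1)-\sigma(q-2)$ and $x_i=q-2x_{i+1}$. Hence $g$ is an expression of height $T+1$ and cost at most $C6^T$, with at most $C(T+1)2^T$ neurons. Now apply Lemmas~\ref{lem:expr} and~\ref{lem:erase}.

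Otherwise $d\le2T+1$. For binary $x$ and fixed binary $\xi$, the function $|x_i-\xi_i|$ is $x_i$ or $1-x_i$. Thus
\[
g(x)=\sum_{\xi\in\Omega\cap\{0,1\}^d}g(\xi)\,\sigma\Big(1-\sum_{i=2}^d|x_i-\xi_i|\Big)
\]
is an expression of height $1$ with at most $4^T$ neurons and cost at most $12d\,4^T\le C6^T$.
\end{proof}

\subsection{Inverse approximation}

We use the classical fact that the sum of $N$ numbers of $b$ bits can be computed in depth $\cO(\log(2Nb))$~\cite{wegener}. In particular, the majority of $N$ bits has depth $\cO(\log(2N))$. We also need to combine data that arrive at different times.

\begin{lemma}\label{lem:late}
Let $s_0,\dots,s_R$ be bit strings, where $s_r$ has $b_r$ bits, each computed at depth at most $t_r$. Every Boolean function of these strings can be computed at depth at most
\[
\max_r\ \{t_r+2(b_0+\dots+b_r)+1\}.
\]
\end{lemma}

\begin{proof}
List the bits in the given order. Write the function as $(z\wedge F_1)\vee(\neg z\wedge F_0)$, where $z$ is the first bit, and expand $F_0$ and $F_1$ in the same way. Every occurrence of the $i$-th bit is at distance at most $2i+1$ from the output.
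\end{proof}

Let $\langle t\rangle\in[-\frac12,\frac12)$ be the representative of $t$ modulo $1$. Let $\Lambda$ be the set of multiples of $1/64$ in this interval, encoded by six bits. Rounding to $\Lambda$ modulo $1$ causes an error of at most $1/128$. A \emph{random circuit} is a probability distribution over circuits that does not depend on the input. Fix a large absolute constant $A$, to be chosen in the proof of Lemma~\ref{lem:delay}.

\begin{definition}
A function $f:\Omega\to[-\frac18,\frac18]$ has \emph{delay} $t$ if, for every integer $k\ge0$, there is a random circuit of depth at most $t+Ak$ with output $\varphi\in\Lambda$ such that
\[
\Pr\big\{|\langle\varphi(x)-2^kf(x)\rangle|\le\tfrac1{32}\big\}\ge\tfrac34\qquad\text{for every }x\in\Omega .
\]
We call this circuit the $k$-th \emph{phase} of $f$.
\end{definition}

\begin{lemma}\label{lem:delay}
The functions $0$ and $\pm x_i/8$ have delay $A$. If $f$ has delay $t$, then $\pm\sigma(f)$ have delay $t+9A$. Every convex combination of functions of delay $t$ has delay $t+9A$.
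\end{lemma}

\begin{proof}
In this proof the constants $C$ do not depend on $A$. Modulo $1$, the number $2^{k-3}x_i$ is determined to within $1/128$ by the digits $x_{i,j}$ with $k-2\le j\le k+4$. By Lemma~\ref{lem:late}, the $k$-th phase of $\pm x_i/8$ has depth at most $k+19$. This proves the first claim if $A\ge19$.

\emph{Step 1: digits.} Let $f$ have delay $t$, and fix $K\ge0$. For $0\le k\le K$ put $j=K-k$. Take $C(j+1)$ independent copies of the $k$-th phase. Let $\varphi_k$ be the first element of $\Lambda$ that is within $1/16$, modulo $1$, of more than half of the copies, or $0$ if there is none. This adds at most $C(j+1)$ to the depth. If more than half of the copies are accurate, such an element exists and has error at most $3/32$. By Hoeffding's inequality, the error $e_k=\langle\varphi_k-2^kf\rangle$ therefore satisfies
\begin{equation}\label{eq:boost}
\Pr\{|e_k|>1/8\}\le4^{-j}/8 .
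\end{equation}
Set $\varphi_{-1}=0$ and $e_{-1}=-f/2$, and define the \emph{digits}
\[
\Delta_k=\langle\varphi_k-2\varphi_{k-1}\rangle\in\Lambda,\qquad0\le k\le K .
\]
Then $\Delta_k\equiv e_k-2e_{k-1}$ modulo $1$. The two sides are equal if $|e_k|,|e_{k-1}|\le1/8$, and they always differ by at most $2$. Moreover,
\begin{gather}
\sum_{k=0}^K2^{-k}(e_k-2e_{k-1})=f+2^{-K}e_K,\label{eq:telescope}\\
\operatorname{depth}(\Delta_{K-j})\le t+A(K-j)+C(j+1).\label{eq:digitdepth}
\end{gather}
To construct the $k_*$-th phase of a new function, we take $K=k_*+8$.

\emph{Step 2: the activation.} Let $\hat f=\sum_k2^{-k}\Delta_k$. By~\eqref{eq:boost} and~\eqref{eq:telescope}, we have $|\hat f-f|\le2^{-K}/8$ with probability at least $5/6$. Rounding $\pm2^{k_*}\sigma(\hat f)$ to $\Lambda$ thus gives a valid phase. It is a function of $\Delta_K,\Delta_{K-1},\dots,\Delta_0$. Applying Lemma~\ref{lem:late} in this order bounds its depth by
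\[
\max_j\{t+A(K-j)+C(j+1)\}\le t+AK+A=t+9A+Ak_*,
\]
provided that $A\ge C$.

\emph{Step 3: convex combinations.} Now let $f=\E f_\iota$, where $\iota$ is a random index and every $f_\iota$ has delay $t$. Let $\Delta_k$ be the random circuit obtained by drawing $\iota$ and then the $k$-th digit circuit of $f_\iota$. It still satisfies~\eqref{eq:digitdepth}. The identity $\Delta_k=e_k-2e_{k-1}$ fails with probability at most $4^{-j}/4$, where $j=K-k$. Taking expectations in~\eqref{eq:telescope} gives
\[
2^K\Big|\sum_k2^{-k}\E\Delta_k-f\Big|\le\frac12+\sum_{j\ge0}2^j\cdot2\cdot\frac{4^{-j}}4=\frac32 .
\]
Define $\hat f$ by replacing $\E\Delta_{K-j}$ in this sum by an average of $8^j$ copies of $\Delta_{K-j}$, all copies being independent. Then
\[
\operatorname{Var}(2^K\hat f)\le\sum_{j\ge0}\frac{4^j}{4\cdot8^j}=\frac12 .
\]
By Chebyshev's inequality, $2^K|\hat f-f|\le4$ with probability at least $7/8$. In that case $2^{k_*}|\hat f-f|\le1/64$, so rounding $2^{k_*}\hat f$ to $\Lambda$ gives a valid phase.

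It remains to compute this phase. A copy of $\Delta_{K-j}$ contributes $2^{-2j-8}\Delta_{K-j}$ to $2^{k_*}\hat f$, which is a multiple of $2^{-2j-14}$. For $r\ge0$, let $s_r$ be the sum modulo $1$ of the contributions with $2^r-1\le j<2^{r+1}-1$, omitting empty groups. This is a sum of $2^{\cO(2^r)}$ numbers of $\cO(2^r)$ bits. Hence $s_r$ has $\cO(2^r)$ bits and is computed exactly at depth $t+A(K-2^r+1)+C2^r$. The phase is a function of $s_0,s_1,\dots$. By Lemma~\ref{lem:late} its depth is at most
\[
\max_r\{t+A(K-2^r+1)+C2^r\}\le t+9A+Ak_*,
\]
again provided that $A\ge C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\cK_0=\{0\}$ and
\[
\cK_{p+1}=\conv\big(\{\pm x_i/8:1\le i\le d\}\cup\{\pm\sigma(g):g\in\cK_p\}\big).
\]
By Lemma~\ref{lem:delay}, every element of $\cK_p$ has delay $(18p+1)A$.

In the normal form of the network, consider all functions $w^\top z_l$ with $\|w\|_1\le1$. By~\eqref{eq:normal}, each of them is a convex combination of the $\pm x_i$ and of functions $\pm\sigma(g)/3$, where $g$ is again of this form. By induction on $p$, each is uniformly within $3^{-p}$ of $8\cK_p$. Take $K=\lceil\log_2(8Q/\eps)\rceil$. We obtain $F\in\cK_K$ with $\|f(\cdot;\theta)-8QF\|_\infty\le Q3^{-K}$.

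Form the digits $\Delta_0,\dots,\Delta_K$ of $F$ as in Step~1, but with $CK$ copies of every phase, so that the total probability of failure is at most $4^{-K}$. Let $g$ be $\cT(8Q\sum_k2^{-k}\Delta_k)$, rounded down to a multiple of $2^{-K}$. Lemma~\ref{lem:late} shows that $g\in\cC_{CK}$. For each $x$, with probability at least $1-4^{-K}$,
\[
|g(x)-\cT f(x;\theta)|\le Q3^{-K}+Q2^{-K}+2^{-K}\le3\eps/8 .
\]
Otherwise the error is at most $1$. Thus $\E\|g-\cT f(\cdot;\theta)\|^2\le\eps^2$, and some realization of $g$ has the required property.
\end{proof}

\subsection{A priori estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right-hand side in Theorem~\ref{thm:apost} is at most $\lambda_n(\|\theta\|_\uP+1)+\zeta$, where $\zeta=2\sqrt{2\log(7/\delta)/n}$. On the event of that theorem, for every $\theta$,
\begin{equation}\label{eq:oracle}
\Ls(\hat\theta)\le\cJ(\hat\theta)+\lambda_n+\zeta\le\cJ(\theta)+2\lambda_n+\zeta\le\Ls(\theta)+2\lambda_n\|\theta\|_\uP+3\lambda_n+2\zeta .
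\end{equation}
Insert the network of Theorem~\ref{thm:direct} for the best $g\in\cC_T$, and let $\eta\to0$. This gives~\eqref{eq:upper}. If that network needs more than $n$ layers, then $n\le C4^T$, and the bound for this $T$ is trivial because $\Ls\le1$.

For~\eqref{eq:lower}, choose for each distinct sample point $\xi$ a set $I_\xi$ of at most $n-1$ coordinates that distinguish it from the other sample points. The expression
\[
\sum_\xi f^*(\xi)\,\sigma\Big(1-\sum_{i\in I_\xi}|x_i-\xi_i|\Big)
\]
interpolates the data. It has height $1$, at most $n$ neurons, and cost at most $6n^2$. Hence $\inf\cJ\le6n^2\lambda$, and $\|\hat\theta\|_\uP\le6n^2+1$ for every $\lambda$. Theorem~\ref{thm:inverse} with $\eps=1/n$ and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
If (a) holds, then $\cE(T)=0$ for some $T=\cO(\log d)$, and~\eqref{eq:upper} gives (b). Clearly (b) implies (c). Assume (c). The bound on $\|\hat\theta\|_\uP$ just proved and Theorem~\ref{thm:inverse} give $T=\cO(\log d)$ such that, for every $\pi$, some $g\in\cC_T$ satisfies $\|g-f_d^*\|\le1/5$. The test $g\ge1/2$ is the OR of the first two output bits, and it errs with probability at most $4/25$. By the minimax theorem, there is a random circuit of depth $T+1$ that errs with probability at most $4/25$ on each input. With positive probability, the majority of $Cd$ independent copies is correct on all inputs. Its depth is $\cO(\log d)$, which proves (a).
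\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Comparison with the zero network gives $\|\hat\theta\|_\uP\le1+1/\lambda_n\le1+\sqrt n$. Hence~\eqref{eq:lower} follows from Theorem~\ref{thm:inverse}.

For the upper estimate put $w=n^{-1/4}$. We may assume that $12^Tw$ is smaller than any given absolute constant, since otherwise the bound is trivial. Replace each digit $x_{i,j}$, $j\le T$, by a piecewise linear function in which the jumps become ramps of width $w$. This is an expression of height $1$ and cost at most $C2^T/w$, with at most $2^{T+1}$ neurons. It differs from the digit with probability at most $M2^Tw$.

The formulas for $g\in\cC_T$ have at most $(T+1)2^T$ leaves. By~\eqref{eq:gates}, $g$ agrees with an expression of height $T+1\le\log_2n$ outside a set of probability $(T+1)4^TMw$. This expression has cost at most $C12^T/w$ and at most $C(T+1)4^T\le n$ neurons. Now apply Lemmas~\ref{lem:expr} and~\ref{lem:erase}, and then~\eqref{eq:oracle}.
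\end{proof}

\subsection{Upper bound for the entropy}\label{sec:upper}

Throughout this subsection $0<\eps\le1$. When necessary, nets are taken inside the class being covered, at the price of a factor $2$ in the radius. We write $a\lesssim b$ for $a\le Cb\log^C(2/\eps)$. We first show that, for Lipschitz functions, a convex hull keeps the entropy exponent below $2$.

\begin{lemma}\label{lem:hull}
Let $J\le2/\eps$, and let $\cD$ be a class of functions $g$ on $\{0,\dots,J\}\times\Omega$ with $g(j,\cdot)\in\Lip$ for all $j$. Suppose that $H(\cD,\delta)\le\Gamma\delta^{-2+\beta}$ for $0<\delta\le1$, where $\Gamma\ge1$ and $0<\beta\le1$. Then
\[
H(\conv\cD,\eps)\lesssim\Gamma\eps^{-2+\beta/d}.
\]
\end{lemma}

\begin{proof}
Put $r=\eps^{1/d}$ and divide $\Omega$ into $\cO(r^{-(d-1)})$ cubes of side at most $r$. Let $Pg$ be obtained from $g$ by replacing $x$ by the center of its cube. The set $P(\conv\cD)$ lies in a cube of dimension $\cO(\eps^{-2+1/d})$, so its entropy satisfies the claimed bound.

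The elements of $(I-P)\cD$ have norm at most $r$. Let $\delta_i=2^{-i}r$, and let $q$ be the first index with $\delta_q\le\eps$. Take $\delta_i$-nets of $(I-P)\cD$, starting with $\{0\}$ for $i=0$, and form differences of successive approximations. This gives finite sets $\cA_1,\dots,\cA_q$ such that the elements of $\cA_i$ have norm at most $3\delta_i$, $\log|\cA_i|\le C\Gamma\delta_i^{-2+\beta}$, and each element of $(I-P)\conv\cD$ is within $\eps$ of $\sum_i\conv\cA_i$.

Fix a grid of mesh at most $\eps$ in $\Omega$. By Hoeffding's inequality and a union bound, each element of $\conv\cA_i$ is within $\eps/q$, for all $j$ and at all grid points, of an average of $\lceil C(q\delta_i/\eps)^2\log(2/\eps)\rceil$ elements of $\cA_i$. The logarithm of the number of choices for all these averages is
\[
\lesssim\sum_{i=1}^q(\delta_i/\eps)^2\,\Gamma\delta_i^{-2+\beta}\lesssim\Gamma\eps^{-2}r^\beta .
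\]
We have covered $\conv\cD$ to accuracy $3\eps$ on the grid. Two of its elements that are $6\eps$-close on the grid are $8\eps$-close everywhere. Rescaling $\eps$ finishes the proof.
\end{proof}

Let $y=(y_1,\dots,y_M)$ be a fixed list of functions in $\Lip$, and let $1\le k\le D$. A \emph{$k$-system over $y$} is a recursion~\eqref{eq:normal} of any length with $k$ registers. Their initial values are taken from $y$. At each step, the $D$ arguments of the $\phi_{l,i}$ are the $k$ registers and $D-k$ entries of $y$, which may depend on the step. Let $\cG_k(y)\subset\Lip$ be the set of final register values of all such systems. It also contains the entries of $y$ and all intermediate values. Put $\cG_0(y)=\{y_1,\dots,y_M\}$.

\begin{lemma}\label{lem:system}
With $\beta_k=(d+1)^{-k}$, we have $H(\cG_k(y),\eps)\le C\log(2M)\,\eps^{-2+\beta_k}$, uniformly in $y$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume the claim for $k-1$, and put
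\[
B=\log(2M)\,\eps^{-2+\beta_{k-1}/d}.
\]
Since $\beta_k<\beta_{k-1}/d$, it suffices to prove that $H(\cG_k(y),C\eps)\lesssim B$. Call a system \emph{slow} if $\sum_la_{l,i}\le2$ for some $i$. We first cover the final states of slow systems, where we may assume that $i=1$.

\emph{Step 1: treating the slow register as an input.} Let $J=\lfloor2/\eps\rfloor$ and $j(l)=\lfloor\eps^{-1}\sum_{l'\le l}a_{l',1}\rfloor$. For $0\le j\le J$, let $l_j$ be the last index $l\ge0$ with $j(l)\le j$. Define the \emph{profile} $Z\in\Lip^{J+1}$ by $Z_j=z_{l_j,1}$. Step $l$ changes the first register by at most $2a_{l,1}$, so
\[
\|z_{l,1}-Z_{j(l)}\|_\infty\le2\eps .
\]
Given $Y\in\Lip^{J+1}$, modify the system by replacing $z_{l-1,1}$ by $Y_{j(l-1)}$ in the argument of every $\phi_{l,i}$. Write $\tilde z$ for the new registers and $\tilde Z$ for the new profile. The replaced argument is wrong by at most $\|Y-Z\|_\infty+2\eps$, and the elements of $\Phi$ are $1$-Lipschitz for the $l_\infty$ distance. Induction in~\eqref{eq:normal} gives
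\begin{equation}\label{eq:picard}
\|\tilde z_{l,i}-z_{l,i}\|_\infty\le\tfrac13\big(\|Y-Z\|_\infty+2\eps\big)\qquad\text{for all }l,i .
\end{equation}
The registers $2,\dots,k$ of the modified system form a $(k-1)$-system over the list $(y,Y)$.

\emph{Step 2: covering $\tilde Z$ for fixed $Y$.} Let $\cG$ consist of $\cG_{k-1}(y,Y)$ and all functions $\pm\sigma(\sum_{i=1}^Dw_ig_i)$ with $g_i\in\cG_{k-1}(y,Y)$ and $\|w\|_1\le1$. Solving the linear recursion for $\tilde z_{l,1}$ gives
\[
\tilde Z_j=c_0(j)z_{0,1}+\sum_{l\ge1}\frac{a_{l,1}}3c_l(j)\psi_l,\qquad
c_l(j)=\mathbf1_{\{l\le l_j\}}\prod_{l<l'\le l_j}(1-a_{l',1}),
\]
where $\psi_l\in\conv\cG$. Each $c_l$ takes values in $[0,1]$, vanishes before some index, and is nonincreasing from that index on. After rounding down to multiples of $\delta$, such a sequence is determined by $\cO(1/\delta)$ indices.

Let $\cD$ be the class of products $c(j)g(x)$ of such a sequence and a function $g\in\cG$. By the induction hypothesis,
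\[
H(\cD,\delta)\le C\log(2M)\log(2/\eps)\,\delta^{-2+\beta_{k-1}}\qquad(0<\delta\le1).
\]
Since $\tilde Z\in2\conv\cD$, Lemma~\ref{lem:hull} shows that the possible profiles $\tilde Z$ have an $\eps$-net $\mathcal N(Y)\subset\Lip^{J+1}$ with $\log|\mathcal N(Y)|\lesssim B$.

\emph{Step 3: iteration.} Start from $Y^0=0$. Given $Y^r$, let $Y^{r+1}\in\mathcal N(Y^r)$ be within $\eps$ of the profile of the system modified by $Y^r$. By~\eqref{eq:picard},
\[
\|Y^{r+1}-Z\|_\infty\le\tfrac13\|Y^r-Z\|_\infty+\tfrac53\eps .
\]
After $\cO(\log(2/\eps))$ rounds we reach $Y$ with $\|Y-Z\|_\infty\le3\eps$. The logarithm of the number of possible outcomes $Y$ is $\lesssim B$. The final value of the first register is within $3\eps$ of $Y_J$. By~\eqref{eq:picard}, the other final values are within $2\eps$ of $\cG_{k-1}(y,Y)$. Hence the final states of slow systems have entropy $\lesssim B$ at radius $3\eps$.

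\emph{Step 4: general systems.} Working backwards from the last step, cut the system into segments, each as short as possible subject to $\sum_la_{l,i}\ge1$ for every $i$. An incomplete initial segment may be left over. Since $a_{l,i}\le1$, every segment is slow, including the incomplete one.

Run a segment from two initial states at distance $\Delta$ in the supremum norm. By~\eqref{eq:normal} the distance never exceeds $\Delta$. At the end, the distance in register $i$ is at most
\[
\frac\Delta3+\frac{2\Delta}3\prod_l(1-a_{l,i}).
\]
For a complete segment this is at most $0.6\Delta$. Choose $R=\cO(\log(2/\eps))$ with $R\ge1$ and $0.6^R\le\eps$. If there are more than $R$ segments, keep only the last $R$ and start them from zero. This changes the final state by at most $\eps$.

There remain at most $R$ segments and at most $M^k+1$ initial states. We cover the segments in order. Given the approximate state at the start of a segment, append its $k$ entries to $y$, and use Step~3 to choose an $(\eps/R)$-net of the possible states at its end. No segment expands distances, so these errors add up to at most $\eps$. The logarithm of the total number of choices is $\lesssim B$.
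\end{proof}

Apply Lemma~\ref{lem:system} with $k=D$ to the normal form. The vectors $v,v_1,\dots,v_D$ have entropy $\cO(\log(2/\eps))$, and errors in the initial state are not expanded. Therefore
\begin{equation}\label{eq:entupper}
H(\cB_D,\eps)\le C\eps^{-2+\beta_D}\qquad\text{for all }d\ge2,\ D\ge1 .
\end{equation}

\subsection{Lower bound for the entropy and the hierarchy}\label{sec:lower}

Let $\cW_p$ be the closure in $C(\Omega)$ of the expressions of height $p$ and cost at most $1$. It is bounded, convex and symmetric. By Lemmas~\ref{lem:expr} and~\ref{lem:erase}, $\cW_p\subset\cB_{d+p}$. Put $s=d-1\ge5$ and $\rho=9/(2s)<1$.

\begin{lemma}\label{lem:pack}
Let $p,k\ge1$ and $N=2^{sk}$. Put $\eps_N=cN^{-(1+\rho^p)/2}$, where $c$ is small enough in terms of $d$ and $p$. There are a distribution $\pi$ and at least $e^N/2$ functions in $\cW_{p+1}$ whose norms in $L^2(\pi)$ are at most $2\eps_N$ and whose mutual distances are at least $\eps_N/10$.
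\end{lemma}

\begin{proof}
Let $b=2^{5/4}$. Let $S\subset\Omega$ consist of the $N$ points whose $s$ free coordinates have the form $(b-1)\sum_{j=1}^k\omega_jb^{-j}$ with $\omega_j\in\{0,1\}$, and let $\pi$ be uniform on $S$. In one coordinate, the first $k'$ digits $\omega_j$ determine $2^{k'}$ clusters, separated by gaps of length at least $(b-2)b^{-k'}$. Interpolating linearly across the gaps, we write any $\pm1$-valued function of these digits as an expression of height $1$ and cost at most $C(2b)^{k'}=C2^{9k'/4}$. A product of $s$ signs is a piecewise linear function of their sum. Hence every Walsh character $\chi$ in the first $k'$ digits of all the coordinates agrees on $S$ with an expression of height $2$ and cost at most $C2^{9k'/4}$.

For $1\le q\le p$ let $k_q=\lceil\rho^{p-q}k\rceil$ and $N_q=2^{sk_q}$. We construct a random expression $F_q$ of height $q+1$. On $S$ it depends only on the first $k_q$ digits of each coordinate, and its $N_q$ values are independent standard Gaussians. Put $K_q=N_q^{-1/2}\,\E\cost(F_q)$.

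Let $F_1=N_1^{-1/2}\sum_\chi\xi_\chi\chi$, where $\chi$ runs over the characters in the first $k_1$ digits and the $\xi_\chi$ are independent standard Gaussians. Then $K_1\le C2^{9k_1/4}\le CN^{\rho^p/2}$. Next let $\chi$ run over the characters in the digits $k_q+1,\dots,k_{q+1}$, take independent copies $F_q^\chi$ of $F_q$, and require that on $S$
\[
F_{q+1}=(N_q/N_{q+1})^{1/2}\sum_\chi\chi F_q^\chi .
\]
The values have the stated distribution because the characters are orthogonal. To write a product $\chi F$ as an expression, let $R=\max_S|F|$. On $S$ we have
\[
\chi F=\sigma(F+R\chi)+\sigma(-F-R\chi)-R,
\]
so the costs of the two factors are added rather than multiplied. We have $\E R\le C\sqrt k$, and the choice of $\rho$ gives $2^{9k_{q+1}/4}\le C\sqrt{N_q}$. Thus $K_{q+1}\le6K_q+C\sqrt k$. It follows that
\[
\E\cost(F_p)\le CN^{(1+\rho^p)/2}\le\frac1{4\eps_N}.
\]
By Markov's inequality, with probability at least $1/2$ we have both $\eps_NF_p\in\cW_{p+1}$ and $\|F_p\|\le2$. A Euclidean ball of radius $\sqrt N/10$ in $\R^N$ has standard Gaussian measure at most $(\sqrt e/10)^N\le e^{-N}$. Therefore a maximal $\frac1{10}$-separated set of such realizations of $F_p$ has at least $e^N/2$ elements. Multiply them by $\eps_N$.
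\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Successive values of $N$ have a bounded ratio, so Lemma~\ref{lem:pack} implies that for small $\eps$
\begin{equation}\label{eq:entlower}
H(\cW_{p+1},\eps)\ge c\,\eps^{-2/(1+\rho^p)}\ge c\,\eps^{-2+2\rho^p}.
\end{equation}
Take $p=D-d-1$, so that $\rho^p=\gamma_D$. Together with~\eqref{eq:entupper}, this proves~\eqref{eq:entropy}.

For functions bounded by $1$, least squares over a finite class $\mathcal F$ has expected risk at most $C(\min_{f\in\mathcal F}\|f-f^*\|^2+\log(3|\mathcal F|)/n)$; see~\cite{sh}. An $\eps$-net of $\cB_D$ with $\eps=n^{-1/(4-\beta_D)}$ gives the upper bound in~\eqref{eq:minimax}. For the lower bound, take the smallest $N$ in Lemma~\ref{lem:pack} with $32n\eps_N^2\le N$. Then $N\le Cn^{1/(2+\gamma_D)}$. The Kullback--Leibler divergence between the laws of the data under any two of the functions is at most $8n\eps_N^2\le N/4$. Fano's inequality~\cite{tsybakov} gives
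\[
R_n(D)\ge c\,\eps_N^2\ge c\,n^{-(1+\gamma_D)/(2+\gamma_D)}\ge c\,n^{-1/2-\gamma_D/4}.
\]

Finally, suppose that $\cX_D=\cX_{D+d+2}$ for some $D\ge1$. We show by induction that $\operatorname{span}\cW_p\subset\cX_D$ for every $p$. This is clear for $p=0$. Assume it for $p$. The span of $\cW_p$ is a Banach space with unit ball $\cW_p$, and it is covered by the closed sets $Q\cB_D$, $Q\in\mathbb N$. By Baire's theorem one of these sets contains a ball. Hence, for some $R_p$,
\begin{equation}\label{eq:baire}
\cW_p\subset R_p(\cB_D-\cB_D).
\end{equation}
Each element of $\cW_{p+1}$ is therefore a uniform limit of functions
\[
w^\top x+R_p\sum_ja_j\sigma(f_j-f_j'),\qquad\|w\|_1+3\sum_j|a_j|\le1,
\]
where $f_j,f_j'$ are networks with $D$ registers and norm at most $1$. Such a function is the output of a program that keeps $x$ in $d$ registers and uses $D$ working registers, a buffer and an accumulator. The networks are run one at a time in the working registers, $f_j-f_j'$ is collected in the buffer, and registers are erased before they are reused. Copying a value by $t=\sigma(t)-\sigma(-t)$ multiplies its cost by $6$, so the total cost is at most $1+72R_p$. By Lemma~\ref{lem:erase}, $\operatorname{span}\cW_{p+1}\subset\cX_{D+d+2}=\cX_D$.

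Thus~\eqref{eq:baire} holds for every $p$. By~\eqref{eq:entupper}, every $\cW_p$ then has entropy $\cO(\eps^{-2+\beta_D})$. This contradicts~\eqref{eq:entlower} as soon as $2\rho^p<\beta_D$.
\end{proof}

\section{Comparison with existing estimates}\label{sec:compare}

\begin{table}[t]
\centering
\caption{Estimates for residual networks with the weighted path norm}\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
 & E, Ma and Wang~\cite{emw} & This paper\\
\midrule
Target & Barron function & arbitrary\\
Upper estimate in terms of & Barron norm & $\cE(c\log n)$\\
Lower estimate in terms of & --- & $\cE(C\log n)$\\
Rate in fixed dimension & $\cO(n^{-1/2})$, any $D$ & minimax $n^{-1/2-\exp(-\Theta(D))}$ on $\cB_D$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the results with those of~\cite{emw}. For Barron targets the estimate there has the better dependence on the norm, since we lose a polynomial in passing through circuits. In return, Theorem~\ref{thm:main} applies to every target and has a converse.

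\paragraph{Function spaces}
Direct and inverse approximation theorems are known for the flow-induced spaces~\cite{flow} and the tree-like spaces~\cite{ew}. They identify limits of finite networks with infinite networks. Nakhleh and Nowak~\cite{nn} bound the Rademacher complexity and entropy of deep variation spaces, and~\cite{yz} shows that a second hidden layer improves approximation under a norm constraint. Sharp entropy exponents for one hidden layer are due to Siegel and Xu~\cite{sx}. Theorem~\ref{thm:width} leaves both the depth and the number of neurons unrestricted. We know of no earlier result that separates these classes by the number of registers.

\paragraph{Networks and circuits}
Simulating gates by neurons, as in~\eqref{eq:gates}, is classical. Vardi, Reichman, Pitassi and Shamir~\cite{vrps} relate networks of bounded \emph{size} to threshold circuits, and they extract binary digits under the same kind of assumption on marginal densities as ours. The closest work is that of Jacot~\cite{jacot}. He introduces a different complexity measure for residual networks, built from the Lipschitz constants of subnetworks and the sizes of activations, and compares it in both directions with circuit \emph{size}, with constants polynomial in the dimension. The weighted path norm corresponds instead to circuit \emph{depth}, and the constants in Theorems~\ref{thm:direct} and~\ref{thm:inverse} are absolute.

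\paragraph{Techniques}
Using few fine samples and many coarse ones is the multilevel Monte Carlo method~\cite{giles}, which Jacot applied to the circuit size of convex combinations. Recovering a number from rough values of $2^kf\bmod1$ is the idea of Kitaev's phase estimation~\cite{kitaev}, and the $\Delta_k$ are redundant digits in the spirit of Avizienis~\cite{avizienis}. Lemma~\ref{lem:delay} combines these ideas so that an average of unlimited fan-in costs constant depth. The minimax argument in Corollary~\ref{cor:nc} is standard~\cite{ghr}. Lemma~\ref{lem:hull} uses chaining and Maurey's sampling argument, as in~\cite{ckp}. The segments in Lemma~\ref{lem:system} are familiar from asynchronous iterations~\cite{bt}, and covering a composition one stage at a time follows~\cite{bft}.

\section{Conclusion}\label{sec:conclusion}

Up to polynomial changes in the sample size, the targets learned by residual networks with weighted path norm regularization are those with fast parallel algorithms. On binary inputs, proving that an explicit family of targets needs superpolynomially many samples under some distributions is therefore the same problem as proving a superpolynomial formula lower bound for it. In fixed dimension, the optimal rates and the function classes depend on the width of the skip connections.

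Several questions remain. The constants multiplying $\log n$ in the two sides of Theorem~\ref{thm:main} do not match. We have not found the exact entropy exponent of $\cB_D$, nor shown that a single additional register always enlarges $\cX_D$, and the hierarchy is proved only for $d\ge6$. Finally, the estimates concern near-minimizers of the regularized objective, and do not address the cost of finding them.

\end{document}
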